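# Finding the First Violated Split Cut on the Central Path of a Gaussian Mixed 0-1 Program

Claude

*Autonomous unpublished manuscript*

## Abstract

An interior point cutting plane method stops before its relaxation is solved and looks for a constraint that the current iterate violates. Mitchell showed how to obtain such constraints from the projection matrix. We determine how early the search can succeed on the first relaxation of a random problem. The problem has $n$ variables in $[0,1]$, half of them binary, and $m$ equality constraints. Its data are independent Gaussians, and $(\log n)^{30}\le m\le\kappa_0n$ for a small constant $\kappa_0$. With high probability, the central path lies in the split closure while the duality gap is between $Cm^{1/3}/\log n$ and $2n$. This bound is tight up to the constant, and a least squares cut attains it. Mitchell's lift-and-project cuts become violated at a gap of order $m^{1/3}/(\log n)^{4/3}$. Thus their threshold can be improved by a factor of order $(\log n)^{1/3}$, and no split cut improves it further. By contrast, the Gomory cuts from the rows of the optimal tableau are not violated until the gap is $O(\log n)$.

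## 1 Introduction

A nearly optimal point of one relaxation is a poor starting point for the next. Interior point cutting plane methods therefore look for cuts while the duality gap is still large, using a tolerance chosen empirically [13, 14]. Mitchell [12] showed that Gomory and lift-and-project cuts can be generated in this setting, with the projection matrix in place of the simplex tableau. On a nondegenerate relaxation his lift-and-project cuts converge to those of the optimal tableau. He observed that they may cut off an iterate before optimality, and recommended adding them only when they do. This leaves two questions. How early are these cuts violated, and how much earlier could a better cut be violated?

We answer both questions for the problem

$$\min\{c^Tx:\ x\in K,\ x_1,\dots,x_p\in\{0,1\}\},\qquad K=\{x\in[0,1]^n:Ax=b\}.$$

Here $A$ is $m\times n$, $p=\lfloor n/2\rfloor$, and the entries of $A$, $c$ and $b/\sqrt n$ are independent standard Gaussians. We assume throughout that $(\log n)^{30}\le m\le\kappa_0n$, where $\kappa_0$ is a small absolute constant. We follow the central path from barrier parameter one, where the duality gap is $2n$. All results hold with high probability.

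In section 3 we prove the lower bound: the path stays in the split closure [8] until the gap falls to $O(m^{1/3}/\log n)$. This rules out lift-and-project cuts [2] with any normalization, and mixed integer Gomory cuts from any combination of rows. It also applies to iterates that are only approximately central. For $t\le\sqrt m$, no disjunction on $t$ variables helps until the gap is $O(m^{1/3}t^{2/3}/\log n)$.

In section 4.1 we show that the threshold for Mitchell's cuts has order exactly $m^{1/3}/(\log n)^{4/3}$. In section 4.2 we give a different least squares cut that matches the lower bound. These two results concern exactly central points with a prescribed gap of at least $(\log n)^6$. In section 5 we show that the cuts from the optimal tableau are not violated until the gap is $O(\log n)$. So Mitchell's cuts are violated much earlier than the cuts to which they converge.

The exponent $1/3$ comes from basic variables that are close to a bound. About $m\epsilon$ of them lie within $\epsilon$ of one. Allowing these variables into the cut shortens the vector of row multipliers to about $(m\epsilon)^{-1/2}$. At gap $g$, the variables in the cut have total slack about $m\epsilon^2+g\log n$. The cut is violated when the product of these two quantities is small, and the best choice is $\epsilon\approx m^{-1/3}$.

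Balas and Perregaard [3] showed that the best lift-and-project cut comes from a suitable basis, which need not be optimal or feasible. Probabilistic analyses of interior point methods, such as [1, 17], bound the number of iterations needed to find an optimal solution. The closest work on random integer programs is that of Dyer and Frieze [10] and, for Gaussian data, Borst *et al.* [5]. They bound the integrality gap by conditioning on the optimal solution of the relaxation. We borrow this idea in section 2, but condition on a point of the central path. We know of no earlier estimate of the gap at which the central path of a random program leaves the split closure.

We consider only the first relaxation, and we judge a cut only by whether it cuts off the iterate. The continuous variables keep the problem feasible; with real data and equality constraints, a pure 0-1 problem would almost surely have no solution.

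### 1.1 Notation

We write $L=\log n$ and take $n$ sufficiently large. The columns of $A$ are $a_l$, and $A_J$ consists of the columns indexed by $J$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants. The letters $C$ and $\kappa$ denote such constants and may change between lines.

An event holds *with high probability* if it fails with probability at most $e^{-\kappa L^2}$. Polynomially many such events hold together with high probability. We use Gaussian concentration, Bernstein's inequality and the usual norm bounds for Gaussian matrices as given in [16].

For $0<\mu\le1$, the central point $x=x(\mu)\in(0,1)^n$ and the vectors $y,z$ satisfy

$$Ax=b,\qquad c=A^Ty+z,\qquad z_l=\frac{\mu}{x_l}-\frac{\mu}{1-x_l}.\tag{1}$$

The duality gap is $g=2n\mu$. Let $s_l=\min\{x_l,1-x_l\}$, and let $D$ be diagonal with entries $D_l=(x_l^{-2}+(1-x_l)^{-2})^{-1/2}$. Then

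$$s_l/\sqrt2\le D_l\le s_l,\qquad s_l|z_l|\le\mu,\qquad s_l\ge\mu/(|z_l|+2).\tag{2}$$

## 2 The distribution of an iterate

In this section we describe the joint distribution of $A$ and $x(\mu)$. We begin with some bounds that hold along the whole path.

**Lemma 1** *With high probability, $K$ meets $(0,1)^n$, and $\|A_J\|\lesssim\sqrt{m+|J|L}$ for all $J$. Further, for all $\mu\le1$,*

$$\|y\|\le24,\qquad\|z\|\le50\sqrt n,\tag{3}$$

$$\sum_{l>p}s_l|a_l^Tv|\gtrsim g\|v\|\quad\text{for all }v.\tag{4}$$

**Proof:** The bound on $A_J$ is the standard norm bound with a union bound over $J$. If $\kappa_0$ is small, we also have $\|A\|\le2\sqrt n$, $\|c\|\le2\sqrt n$ and $\|b-A\mathbf 1/2\|\le n/8$ with high probability.

Let $S$ be the set of all indices or the set of indices $l>p$. For a fixed unit vector $v$, we have $\|A_S^Tv\|_1\ge0.7|S|$ except with probability $e^{-\kappa n}$. A net of mesh $1/20$ then gives $\|A_S^Tv\|_1\ge|S|\|v\|/2$ for all $v$. In particular $|v^T(b-A\mathbf 1/2)|<\frac12\|A^Tv\|_1$ for $v\ne0$, so $b\in A(0,1)^n$.

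By (2), $|z_l|/2-\mu\le z_l(1/2-x_l)$. Summing and using (1),

$$\tfrac12\|z\|_1-n\mu\le\tfrac12\|c\|_1+n\|y\|/8.$$

Since $\|z\|_1\ge n\|y\|/2-\|c\|_1$, we obtain (3).

At most $n/256$ indices have $|z_l|>800$. They contribute at most $n\|v\|/8$ to $\sum_{l>p}|a_l^Tv|$, which is at least $n\|v\|/4$. All other indices have $s_l\gtrsim\mu$ by (2). This gives (4). $\square$

### 2.1 Using a random basis

Fix $\mu$, and condition from now on on the event that $K$ meets $(0,1)^n$. For $A$ of full rank, (1) defines a smooth bijection from $(x,y)$ to the corresponding data $(b,c)$. By the Cauchy–Binet formula, its Jacobian has absolute value

$$\mu^{n-m}\det(D^{-2})\det(AD^2A^T)=\sum_{|B|=m}\det(A_B)^2\prod_{l\notin B}\mu D_l^{-2}.$$

Choose $B$ at random with probability proportional to its term, and let $N$ be its complement. These weights on bases are familiar from least squares theory [4] and volume sampling [9]. The density of $(A,x,y,B)$ is proportional to

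$$\exp\Big(-\tfrac12\|A\|_F^2-\tfrac1{2n}\|Ax\|^2-\tfrac12\|A^Ty+z\|^2\Big)\det(A_B)^2\prod_{l\in N}\mu D_l^{-2}.\tag{5}$$

For fixed $x$ and $y$, let $\mathcal G$ be the Gaussian law of $A$ defined by the exponential factor. Rotate the rows so that $y=\|y\|e_1$, and put

$$\eta=1+\|y\|^2,\qquad\Sigma_\eta=(\eta I+xx^T/n)^{-1},\qquad\omega=\frac{x^Tz}{\eta n+\|x\|^2}.$$

Under $\mathcal G$ the rows are independent. Rows $2,\dots,m$ have mean zero and covariance $\Sigma_1=(I+xx^T/n)^{-1}$. The first row $r$ has covariance $\Sigma_\eta$ and mean $\bar r=-(\|y\|/\eta)(z-\omega x)$.

Let $\Sigma$ be the principal submatrix of $\Sigma_1$ indexed by $B$. Its determinant and eigenvalues lie in $[1/2,1]$. Gram–Schmidt orthogonalization shows that, under $\mathcal G$, $\det(A_B)^2$ is distributed as

$$\det(\Sigma)\,\|\Sigma^{-1/2}r_B\|^2\,\chi^2_{m-1}\chi^2_{m-2}\cdots\chi^2_1,\tag{6}$$

with independent factors.

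### 2.2 The distances to the bounds

The next lemma says that the distances $s_l$ are roughly uniform on $B$ and have density roughly $\mu/s^2$ on $N$. Put $\varphi_B(s)=m$ and $\varphi_N(s)=g/s^2$.

**Lemma 2** *Fix $\mu\in(0,1]$ and a measurable $f:(0,\frac12]\to[0,1]$. Let $I$ be $B$ or $N$. With high probability, $\|z\|_\infty\le L$ and*

$$\sum_{l\in I}f(s_l)\lesssim L^2+\int_{\mu/(2L)}^{1/2}f\varphi_I\,ds.$$

*If $\int_{\mu/8}^{1/2}f\varphi_I\,ds\ge L^2$, then with high probability the sum is also at least a constant times this integral.*

**Proof:** Integrate $A$ out of (5). For fixed $y$ and $B$, the density of $x$ is proportional to $e^{-\|z\|^2/(2\eta)}W(x)\prod_{l\in N}\mu D_l^{-2}$, where

$$W(x)=\Big(1+\frac{\|x\|^2}{n}\Big)^{-\frac{m-1}2}\Big(\eta+\frac{\|x\|^2}{n}\Big)^{-\frac12}\exp\Big(-\frac{(\eta-1)(x^Tz)^2}{2\eta(\eta n+\|x\|^2)}\Big)\,E_{\mathcal G}\det(A_B)^2.$$

Fix $y$, $B$ and all components of $x$ except $x_l$. Suppose that $\|y\|\le24$ and $\sum_{i\ne l}z_i^2\le2500n$, as is the case when (3) holds. We compare $W$ with its value $W_0$ at $x_l=1/2$.

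The first two factors change by a bounded ratio. Since $|\sum_{i\ne l}x_iz_i|\le50n$, the exponent in the third factor rises by at most $C(1+|z_l|)$ and falls by at most $C(1+z_l^2)$. By (6), the last factor has order $(m-1)!\,(m+\|\bar r_B\|^2)$. Since $|\omega|\le50+|z_l|$, this is within a factor $C(1+z_l^2)$ of a quantity independent of $x_l$. Hence

$$e^{-C(1+z_l^2)}\le e^{-z_l^2/(2\eta)}W/W_0\le Ce^{-\kappa z_l^2}.$$

Now $\mu D_l^{-2}=|dz_l/dx_l|$, and $|z_l|\le8$ when $s_l\ge\mu/8$. So the integral of this weight over $x_l$, with or without the factor $\mu D_l^{-2}$, has order one. It follows that $|z_l|\le L$, and hence $s_l\ge\mu/(2L)$, with high probability. It also follows that, for $l\in I$, the conditional density of $s_l$ is $\lesssim\varphi_I(s)/|I|$ everywhere, and $\gtrsim\varphi_I(s)/|I|$ for $s\ge\mu/8$.

It remains to prove concentration, which we do in the manner of Chatterjee [7]. We may take $f=0$ below $\mu/(2L)$. Put $f_l=f(s_l)$, and let $\bar f_l$ be its expectation under the conditioning above. Let $X=\sum_{l\in I}f_l$ and $\bar X=\sum_{l\in I}\bar f_l$. When (3) holds we have $a\le\bar X\le a'$, where $a$ and $a'$ are constant multiples of the two asserted bounds. Let $q$ be the probability that (3) fails. For every bounded $\Phi$,

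$$E\sum_{l\in I}f_l\Phi(X-f_l)=E\sum_{l\in I}\bar f_l\Phi(X-f_l).$$

Taking $\Phi(t)=\min\{1,2^{t-3a'}\}$ gives $E[(X-2a')\Phi(X)]\le2nq$. Thus

$$a'P(X\ge3a')\le2nq+2a'2^{-a'}.$$

Taking $\Phi(t)=\min\{1,2^{a/4-t}\}$ gives $E[(a-2X)\Phi(X)]\le aq$. Thus

$$\tfrac a2P(X\le a/4)\le aq+2n2^{-a/4}.$$

The lemma follows. $\square$

### 2.3 The constraint matrix

**Lemma 3** *Fix $(x,y,B)$ satisfying (3) and $\|z\|_\infty\le L$.*

*(a) The conditional probability of any event $\mathcal E$ is at most $2m\,\mathcal G(\mathcal E)^{1/2}$.*

*(b) Under $\mathcal G$, after a row operation whose singular values have order one, $A=\Gamma+q_1x^T+q_2z^T$. Here $\Gamma$ is a standard Gaussian matrix, and $\|q_1\|,\|q_2\|\lesssim1$ with high probability.*

*(c) Under $\mathcal G$, given a fixed set $A_S$ of columns, the others are jointly Gaussian with covariance between $\kappa I$ and $I$. With high probability their conditional means satisfy $\|\bar a_l\|\lesssim1+|z_l|$.*

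**Proof:** A Gaussian vector $Y$ satisfies $E\|Y\|^4\le3(E\|Y\|^2)^2$. So (6) gives

$$\frac{E_{\mathcal G}\det(A_B)^4}{(E_{\mathcal G}\det(A_B)^2)^2}\le3\prod_{i<m}\Big(1+\frac2i\Big)\le3m^2.$$

Part (a) follows from (5) and the Cauchy–Schwarz inequality.

For (b), multiply the first row by $\sqrt\eta$. The square root of each row covariance then has the form $I-\alpha xx^T/n$ with $0\le\alpha\le1$. The mean of the first row is a combination of $x$ and $z$ with bounded coefficients. Hence $\|q_2\|\le1$ and $\|q_1\|\lesssim1+\|\Gamma x\|/n$.

For (c), the inverse covariance of $\mathcal G$ lies between $I$ and $(\eta+1)I$, and so does each of its principal submatrices. Differentiating the exponent in (5) gives

$$(I+yy^T)\bar a_l=-x_l\bar b/n-z_ly,\qquad\bar b=E_{\mathcal G}[Ax\mid A_S].$$

The vector $\bar b$ is Gaussian, with covariance at most $nI$ and mean of norm $O(n)$. So $\|\bar b\|\lesssim n$ with high probability. $\square$

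By part (a), whatever holds with high probability under $\mathcal G$ holds with high probability in our model. For example, let $Q$ be a matrix determined by $(x,y,B)$ and the columns other than $a_l$. Part (c) and Gaussian concentration give, with high probability,

$$\kappa\|Q\|_F-CL\|Q\|\le\|Qa_l\|\le\|Q\|_F+CL\|Q\|.\tag{7}$$

## 3 Split cutting planes

Let $\pi$ be an integer vector supported on the binary variables, and let $\pi_0$ be an integer. A *split cut* is an inequality valid for the points of $K$ that satisfy $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$. The *split closure* consists of the points of $K$ that satisfy all split cuts. In this section we show that early iterates lie in it.

### 3.1 Combinations of the rows

The main step is to show that no combination of the rows of $A$ is concentrated on a few variables. For a standard Gaussian $\gamma$, define

$$H(r)=E[\gamma^2-(|\gamma|-r)_+^2],\qquad r\ge0.$$

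This function is concave and increasing, with $H(0)=0$. It satisfies $H(r)\gtrsim\min\{r,1\}$ and $0\le1-H(r)\le e^{-r^2/2}$.

**Lemma 4** *Fix $\mu\le1$ and $\sqrt mL^3\le\Delta\le m$. Let $r\ge0$ be an $n$-vector determined by $(x,y,B)$. With high probability, if $\sum_lH(r_l)\ge m+\Delta$, then every $u=A^Tv$ and every $J$ with $|J|\le\Delta/L^3$ satisfy*

$$\sum_{l\notin J}r_l|u_l|\gtrsim\Delta\|v\|+\sqrt\Delta\,\|u_J\|.$$

**Proof:** We use Gordon's inequality [11], applied as in [15]. It concerns finite centered Gaussian arrays $X_{ik}$ and $Y_{ik}$ such that $EY_{ik}Y_{i'k'}\ge EX_{ik}X_{i'k'}$, with equality when $i=i'$. It states that, for any constants $\psi_{ik}$,

$$P\big(\min_i\max_k(Y_{ik}-\psi_{ik})<0\big)\le P\big(\min_i\max_k(X_{ik}-\psi_{ik})<0\big).$$

Let $i=(v,E)$, where $v$ is a unit vector and $E$ belongs to a family of compact subsets of $\mathbb R^n$. Let $k=d\in E$. Take

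$$Y=v^T\Gamma d+\|d\|\gamma_0,\qquad X=\gamma^Td+\|d\|\,v^T\gamma',$$

where $\gamma_0$, $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^m$ are independent standard Gaussians. The difference of the covariances is $(1-v^Tv')(\|d\|\|d'\|-d^Td')$, so the hypothesis holds. Conditioning on $\gamma_0\le0$ and passing to the limit from finite sets, we get, for continuous $\psi$,

$$P\Big(\exists v,E:\max_{d\in E}[v^T\Gamma d-\psi(d)]<0\Big)\le2P\Big(\exists E:\max_{d\in E}[\gamma^Td-\|\gamma'\|\|d\|-\psi(d)]\le0\Big).\tag{8}$$

Fix $(x,y,B)$ as in Lemma 3, and scale $r$ down so that $\sum_lH(r_l)=m+\Delta$. Use the sets

$$E=\{d:\ d_J=\sigma,\ |d_l|\le r_l\text{ for }l\notin J\},\qquad|J|\le\Delta/L^3,\quad\|\sigma\|\le\sqrt\Delta/4.$$

Take $\psi(d)=\Delta/4+C(|x^Td|+|z^Td|)$, where $C$ bounds $\|q_1\|$ and $\|q_2\|$ in Lemma 3(b). Note that

$$\gamma^Td-\|\gamma'\|\|d\|\ge\Psi(d):=\gamma^Td-\tfrac12\|d\|^2-\tfrac12\|\gamma'\|^2.$$

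Let $\hat d_l$ be the point of $[-r_l,r_l]$ nearest to $\gamma_l$. Then $\gamma_l\hat d_l-\hat d_l^2/2$ is nonnegative and has mean $H(r_l)/2$, so $E\Psi(\hat d)=\Delta/2$. Also, $\hat d_l$ is symmetric and $E\hat d_l^2\le H(r_l)$. Truncate each $\gamma_l$ at $\pm L$ and apply Bernstein's inequality, with total variance $O(mL^2)$ and terms of size $O(L^2)$. With high probability,

$$|\Psi(\hat d)-\Delta/2|+|x^T\hat d|+|z^T\hat d|\lesssim\sqrt mL^2=o(\Delta).$$

Now replace $\hat d_J$ by $\sigma$. Since $\|\gamma_J\|^2\le\Delta/L$, this lowers $\Psi$ by at most $\Delta/32+o(\Delta)$. It changes $\psi$ by $O(L\sqrt{|J|\Delta})=o(\Delta)$. So with high probability every $E$ contains a point with $\Psi(d)>\psi(d)$.

By (8) and Lemma 3, with high probability every unit vector $v$, after the row operation, satisfies

$$\sum_{l\notin J}r_l|u_l|+\sigma^Tu_J\ge\Delta/4$$

for all $J$ and $\sigma$. Choose $\sigma$ opposite to $u_J$. $\square$

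### 3.2 The lower bound

**Theorem 1** *There is a constant $C_1$ such that, with high probability, the following holds for all $\mu\le1$ simultaneously. Let $\bar x\in K$ satisfy $\bar s_l:=\min\{\bar x_l,1-\bar x_l\}\ge s_l/2$ for all $l$; for example, $\bar x=x(\mu)$.*

- *If $g\ge C_1m^{1/3}/\log n$, then $\bar x$ lies in the split closure.*
- *If $1\le t\le\sqrt m$ and $g\ge C_1m^{1/3}t^{2/3}/\log n$, then $\bar x$ lies in $\operatorname{conv}\{\xi\in K:\xi_J\in\{0,1\}^J\}$ for every set $J$ of at most $t$ binary variables.*

**Proof:** Fix an integer $t$ and a value of $\mu$ in the stated range. Put $\epsilon=\Lambda(t/m)^{1/3}$ and $r_l=s_l/\epsilon$, where $\Lambda$ is a large constant. Lemma 2 gives

$$\sum_{l\in B}(1-H(r_l))\lesssim m\epsilon,\qquad\sum_{l\in N}H(r_l)\gtrsim n\zeta\log(e/\zeta),\quad\zeta=\min\{\mu/\epsilon,1\}.$$

The last expression is nondecreasing in $\mu$. At the smallest permitted $\mu$ we have $1/\zeta\ge n^{1/6}$, so the expression is $\gtrsim C_1\Lambda^{-2}m\epsilon$. If $C_1/\Lambda^2$ is large, Lemma 4 applies with $\Delta=m\epsilon$. Since $\epsilon\sqrt\Delta=\Lambda^{3/2}\sqrt t$, a large enough $\Lambda$ gives

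$$\sum_{l\notin J}s_l|u_l|\ge12\sqrt t\,\|u_J\|\qquad\text{for all }u=A^Tv,\ |J|\le\sqrt m.$$

Differentiating (1) with respect to $\log\mu$ gives $\mu\|D^{-1}\dot x\|^2=z^T\dot x$. By (2), $\|D^{-1}\dot x\|\le\sqrt n$, so $|\dot x_l|\le\sqrt n\,s_l$. A union bound over $t$ and over a grid of values of $\log\mu$ with spacing $1/n$ therefore gives, for all permitted $t$, $\mu$ and $\bar x$,

$$\sum_{l\notin J}\bar s_l|u_l|\ge3\sqrt t\,\|u_J\|\qquad\text{for all }u=A^Tv,\ |J|\le\sqrt m.\tag{9}$$

The rest of the proof is deterministic.

We first treat a set $J$ of at most $t$ variables. By (9) and Farkas' lemma, for each $\sigma\in\{0,1\}^J$ there is a vector $d^\sigma$ with

$$Ad^\sigma=0,\qquad d^\sigma_J=\sigma-\bar x_J,\qquad|d^\sigma_l|\le\bar s_l/2\quad(l\notin J).$$

Choose $\sigma$ at random with mean $\bar x_J$. The points $\bar x+d^\sigma-Ed^\sigma$ lie in $K$, equal $\sigma$ on $J$, and have mean $\bar x$. This proves the second statement.

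For the first statement, take a split with $f=\pi^T\bar x-\pi_0\in(0,1)$. Consider the box

$$\mathcal D=\{d:\ \bar x-fd\in[0,1]^n,\ \bar x+(1-f)d\in[0,1]^n\}.$$

It suffices to find $d\in\mathcal D$ with $Ad=0$ and $\pi^Td\ge1$, because $\bar x$ then lies between two points of $K$ on opposite sides of the split. Let $h$ be the support function of $\mathcal D$. By duality, we must show that $h(\pi-u)\ge1$ for every $u=A^Tv$.

The function $h$ is a sum of positively homogeneous functions of the components, and $h(w)\ge\sum_l\bar s_l|w_l|$. Also $h(\pi)\ge1$. Indeed, $\bar x$ is a convex combination of 0-1 vectors, so it lies on a segment in the cube that reaches both sides of the split.

Suppose that $h(\pi-u)<1$. Since $\pi_l=0$ for $l>p$, (4) gives $\|v\|\lesssim1/g$. Let $J=\{l:|u_l|>1/2\}$. By Lemma 1,

$$|J|/4\le\|A_J^Tv\|^2\lesssim(m+|J|L)/g^2.$$

Hence $|J|\lesssim m^{1/3}L^2$, and so $|J|\le\sqrt m$. Outside $J$ we have $|\pi_l-u_l|\ge|u_l|$. If $J$ is nonempty, (9) gives $h(\pi-u)\ge3\|u_J\|>1$, a contradiction.

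Thus $\nu:=\|u\|_\infty\le1/2$. Let $T$ be the support of $\pi$. On $T$, the number $\pi_l-u_l$ has the sign of $\pi_l$ and size at least $(1-\nu)|\pi_l|$. In particular, $\sum_{l\in T}\bar s_l<2$. Applying (9) to a largest component of $u$ gives $\sum_l\bar s_l|u_l|\ge3\nu$. Therefore

$$h(\pi-u)\ge(1-\nu)h(\pi)+\sum_{l\notin T}\bar s_l|u_l|\ge(1-\nu)+(3\nu-2\nu)=1.$$

This is again a contradiction. $\square$

## 4 Lift-and-project cutting planes

We first write the cuts of [12] in a form suited to $K$. Fix a binary variable $j$, a vector $u=A^Tv$, and multipliers $\alpha,\beta$ with $\alpha-\beta=e_j-u$. There is a constant $\theta$ such that, for all $\xi\in K$,

$$\sum_l\big(\alpha_l\xi_l+\beta_l(1-\xi_l)\big)=\xi_j-\theta.$$

Write the left side as $P^+(\xi)-P^-(\xi)$ by collecting the terms with positive and negative multipliers. Both functions are nonnegative on $K$. Hence

$$P^+(\xi)\ge(1-\theta)\xi_j\tag{10}$$

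holds whenever $\xi_j\in\{0,1\}$, so it is a split cut. Its slack at the iterate is

$$(1-x_j)P^+(x)+x_jP^-(x)-x_j(1-x_j).\tag{11}$$

These are equation (13) and Lemma 2 of [12].

Call a binary variable *central* if $1/4\le x_j\le3/4$. For a fixed $\mu\le1$, Lemma 2 shows that $\gtrsim m$ variables lie in this interval. By symmetry, their index set is uniformly distributed given its size. So there are $\gtrsim m$ central variables with high probability.

### 4.1 Using the projection matrix

With the slacks as scaling factors, Mitchell's multipliers minimize $\sum_l\big(\alpha_l^2x_l^2+\beta_l^2(1-x_l)^2\big)$. The primal, dual and primal-dual scalings give the same multipliers on the central path. With $w=e_j-u$, the solution is

$$v=D_j^2(AD^2A^T)^{-1}a_j,\qquad\alpha_l=w_lD_l^2/x_l^2,\qquad\beta_l=-w_lD_l^2/(1-x_l)^2.$$

Thus $u$ is row $j$ of the matrix $P^{cut}$ of [12]. We call the resulting constraint (10) the *projection cut* for $j$.

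We have $0<u_j<1$, and the two bounds on $x_j$ contribute $(1-u_j)x_j(1-x_j)$ to (11). Each other variable contributes between $s_l|u_l|$ and $2s_l|u_l|$ to $P^+(x)+P^-(x)$. Define

$$R_j=\frac1{u_j}\sum_{l\ne j}s_l|u_l|.$$

By (11), the projection cut is satisfied if $R_j\ge1$, and violated if $2R_j<x_j(1-x_j)$.

**Theorem 2** *Fix $\mu$ with $(\log n)^6\le g\le m^{1/3}$. With high probability,*

$$R_j\asymp g^{3/4}m^{-1/4}\log n\qquad\text{for every }j.$$

*Consequently there are constants $\kappa_2,C_2>0$ such that, for each fixed $\mu\le1$, the following holds with high probability.*

- *If $(\log n)^6\le g\le\kappa_2m^{1/3}/(\log n)^{4/3}$, then $x(\mu)$ violates the projection cut of every central variable.*
- *If $g\ge C_2m^{1/3}/(\log n)^{4/3}$, then $x(\mu)$ satisfies every projection cut.*

**Proof:** The two consequences follow from the estimate of $R_j$, together with Theorem 1 when $g>m^{1/3}$. To prove the estimate, put

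$$\tau=\sqrt{g/m},\qquad k=m\tau=g/\tau,\qquad\lambda=\tau^2k.$$

Then $\sqrt mL^3\le k\le m^{2/3}$ and $\tau/\mu\ge n^{1/3}$. Each estimate below holds with high probability. If $\sigma$ is a fixed multiple of $\tau$, Lemma 2 gives

$$\sum_{l\in B}\frac{\sigma^2}{\sigma^2+s_l^2}\asymp|\{l\in B:s_l<\sigma\}|\asymp m\sigma,\qquad\sum_{l\in N}\frac{s_l^2}{\sigma^2+s_l^2}\asymp|\{l\in N:s_l\ge\sigma\}|\asymp\frac g\sigma,\tag{12}$$

with constants independent of the multiple. It also gives

$$\sum_l\frac{\tau s_l}{\tau^2+s_l^2}\asymp kL,\qquad\sum_{l\in N}s_l\lesssim gL.\tag{13}$$

For $|J|\le2$, let $M_J=\sum_{l\notin J}D_l^2a_la_l^T$. We write $M_j$ for $M_{\{j\}}$. The letter $\delta$ denotes a sufficiently small constant.

*The smallest eigenvalue.* Put $\sigma=\delta\tau$. Let $r_l=(s_l/\sigma)^{1/4}$ if $s_l\ge\sigma$, and $r_l=0$ otherwise. Lemma 2 gives

$$\sum_{l\in B}(1-H(r_l))\lesssim\delta k,\qquad\sum_{l\in N}H(r_l)\gtrsim k/\delta.$$

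Once $\delta$ is fixed, it also gives $\sum_lr_l^2/D_l^2\lesssim k/\tau^2$. Lemma 4 with $\Delta=k$ and the Cauchy–Schwarz inequality now give $v^TM_Jv\gtrsim\lambda\|v\|^2$ for all $v$. Thus

$$\|M_J^{-1}\|\lesssim1/\lambda.\tag{14}$$

*The trace.* Let $T=\operatorname{tr}M_\emptyset^{-1}$. By interlacing and (14), $\operatorname{tr}M_J^{-1}=T+O(1/\lambda)$. Apply (7) with $Q=M_J^{-1/2}$. For $l\in J$ we get

$$\kappa T-o(\tau^{-2})\le a_l^TM_J^{-1}a_l\le2T+o(\tau^{-2}).$$

Put $\rho_l=a_l^TM_l^{-1}a_l$. The numbers $D_l^2\rho_l/(1+D_l^2\rho_l)$ are the diagonal entries of a projection of rank $m$. Therefore

$$\sum_{l\in N}\frac{D_l^2\rho_l}{1+D_l^2\rho_l}=\sum_{l\in B}\frac1{1+D_l^2\rho_l}.$$

If all $\rho_l\le\delta^2\tau^{-2}$, then by (12) the left side is $\lesssim\delta k$ and the right side is $\gtrsim k/\delta$. If all $\rho_l\ge\delta^{-2}\tau^{-2}$, these estimates are exchanged. Neither case is possible, so $T\asymp\tau^{-2}$. Hence

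$$a_l^TM_J^{-1}a_l\asymp\tau^{-2}\qquad(l\in J).\tag{15}$$

*The Frobenius norm.* We have $\|M_J^{-1}\|_F^2\le\|M_J^{-1}\|\operatorname{tr}M_J^{-1}\lesssim k/\lambda^2$. For the reverse bound, let $S=\{l:s_l\ge\tau/\delta\}$. By (12), $|S|\le m-k$ and, once $\delta$ is fixed, $\sum_{l\notin S}s_l^2\lesssim\lambda$.

Choose a matrix $U$, determined by $A_S$, with $\lceil k\rceil$ orthonormal columns orthogonal to those of $A_S$. By (7), $\|U^Ta_l\|^2\lesssim k$ for $l\notin S$. Thus $\operatorname{tr}(U^TM_JU)\lesssim k\lambda$, and at least $k/2$ eigenvalues of $M_J$ are $O(\lambda)$. It follows that $\|M_J^{-1}\|_F\asymp\sqrt k/\lambda$.

Now (7) gives $\|M_J^{-1}a_l\|\asymp\sqrt k/\lambda$ for $l\in J$. Take $J=\{j,l\}$ and use the Sherman–Morrison formula, (15) and (13). We obtain

$$\sum_{l\ne j}s_l\|M_j^{-1}a_l\|\asymp\frac{\sqrt k}{\lambda}\sum_{l\ne j}\frac{\tau^2s_l}{\tau^2+s_l^2}\asymp\frac{\sqrt kL}{\tau}.\tag{16}$$

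*The cut.* The vector $v$ of the projection cut is a positive multiple of $M_j^{-1}a_j$. So $R_j=F(a_j)/\rho_j$, where

$$F(a)=\sum_{l\ne j}s_l|a_l^TM_j^{-1}a|.$$

This seminorm does not depend on $a_j$. We bound its Lipschitz constant with the sorting device of [6]. Order the indices by decreasing $s_l$ and divide them into blocks of size $m$. Let $\|a\|=1$. By the Cauchy–Schwarz inequality, the first two blocks contribute at most

$$C\sqrt m\,(a^TM_j^{-1}a)^{1/2}\lesssim\sqrt{m/\lambda}.$$

On each later block, $s_l$ is at most its average over the preceding block. By Lemma 1 and (14), the sum of $|a_l^TM_j^{-1}a|$ over a block is $\lesssim m\sqrt L/\lambda$. The sum of all but the $m$ largest $s_l$ is at most $\sum_{l\in N}s_l$. So by (13) the later blocks contribute $\lesssim gL^{3/2}/\lambda=L^{3/2}/\tau$. Both contributions are $o(\sqrt k/\tau)$.

Condition under $\mathcal G$ on the columns other than $a_j$. By Lemma 3(c), the mean of $F(a_j-\bar a_j)$ has the order given in (16). The shift by $\bar a_j$ and the Gaussian fluctuation each change $F$ by $O(L)$ times its Lipschitz constant, which is negligible. Hence $F(a_j)\asymp\sqrt kL/\tau$. With (15),

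$$R_j\asymp\tau\sqrt kL=g^{3/4}m^{-1/4}L.\qquad\square$$

### 4.2 Using a subset of the columns

The projection cut treats a variable as basic when $s_l$ exceeds about $\sqrt{g/m}$. A slightly higher cutoff is better. For a constant $\delta>0$, let

$$S=\{l:s_l\ge\delta m^{-1/3}\}.$$

For a central variable $j$, let $v$ be the shortest solution of $A_S^Tv=e_j$, and put $u=A^Tv$. For $l\ne j$, place the multiplier on the nearer bound: take $\alpha_l=-u_l$ if $x_l\le1/2$, and $\beta_l=u_l$ otherwise. All other multipliers are zero. Each such cut needs one solve with $A_S^TA_S$, and one factorization serves for all $j$.

**Theorem 3** *There are constants $\delta,\kappa_3>0$ with the following property. Fix $\mu$ with $(\log n)^6\le g\le\kappa_3m^{1/3}/\log n$. With high probability, this cut exists and is violated by $x(\mu)$ for every central variable.*

**Proof:** By (11), it suffices to show that $\sum_{l\notin S}s_l|u_l|<3/16$. Put $\epsilon=\delta m^{-1/3}$ and $\kappa_3=\delta^2$. The constants hidden below do not depend on $\delta$.

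By Lemma 2, the number of indices of $B$ outside $S$ has order $m\epsilon$. The number of indices of $N$ in $S$ is $\lesssim L^2+g/\epsilon=o(m\epsilon)$. Thus $m-|S|\gtrsim m\epsilon$, and $v$ exists almost surely on this event.

Let $Q$ project onto the orthogonal complement of the columns indexed by $S\setminus\{j\}$. Then $\|v\|=1/\|Qa_j\|$, so (7) gives $\|v\|\lesssim(m\epsilon)^{-1/2}$.

Condition under $\mathcal G$ on $A_S$. By Lemma 3(c), the numbers $u_l$ with $l\notin S$ are jointly Gaussian. Their covariance is at most $\|v\|^2I$, and their means are $O((1+|z_l|)\|v\|)$. Lemma 2 and (2) give

$$\sum_{l\notin S}s_l(1+|z_l|)\lesssim m\epsilon^2+gL\le2m\epsilon^2,\qquad\sum_{l\notin S}s_l^2\lesssim m\epsilon^3\le1.$$

By Gaussian concentration, with high probability,

$$\sum_{l\notin S}s_l|u_l|\lesssim(m\epsilon^2+L)\|v\|\lesssim\sqrt{m\epsilon^3}=\delta^{3/2}.$$

Choose $\delta$ small. $\square$

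## 5 Gomory cutting planes from the optimal tableau

The relaxation is almost surely primal and dual nondegenerate. Let $x^*$ be its optimal solution and $B^*$ its optimal basis. For a binary variable $j\in B^*$, the tableau row is $u=A^Tv$, where $A_{B^*}^Tv=e_j$.

The intersection cut and the mixed integer Gomory cut from this row both have the form

$$\sum_{l\notin B^*}\omega_l|\xi_l-x_l^*|\ge1,\qquad\xi\in K,$$

with $\omega_l\ge0$. For a continuous variable, $\omega_l$ equals $|u_l|/x_j^*$ or $|u_l|/(1-x_j^*)$. We show that knowing these cuts in advance would not allow early termination.

**Theorem 4** *There is a constant $C_4$ such that, with high probability, $x(\mu)$ satisfies all of these cuts for every $\mu\le1$ with $g\ge C_4\log n$.*

**Proof:** First fix $\mu$ and consider the random basis $B$ of section 2.1. For $j\in B$, apply (7) to the projection onto the line orthogonal to the other columns of $A_B$. With high probability, every $a_j$ with $j\in B$ is within distance $CL$ of the span of those columns. The probability bound is uniform in $\mu\in(0,1]$.

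Now let $\mu\to0$ with $n$ fixed. Then $D_l$ has a positive limit for $l\in B^*$ and tends to zero otherwise. Given the data, the probability of choosing $B$ is proportional to $\det(A_B)^2\prod_{l\in B}D_l^2$. Hence $P(B=B^*)\to1$, and the distance bound holds for $B^*$ with high probability. Equivalently, every tableau row has $\|v\|\gtrsim1/L$.

At $\xi=x(\mu)$ we have $|\xi_l-x_l^*|\ge s_l$ for $l\notin B^*$. Also $u_l=0$ for the continuous variables in $B^*$. By (4), the left side of the cut is at least

$$\sum_{l>p}s_l|u_l|\gtrsim g/L.$$

This exceeds one when $C_4$ is large. $\square$

## 6 Conclusions

On the first relaxation of our Gaussian problem, the central path leaves the split closure at a duality gap of order $m^{1/3}/\log n$. Mitchell's projection cuts become violated at a gap smaller by a factor of order $(\log n)^{1/3}$, and the cuts of section 4.2 recover this factor. Consider a method that follows the path and divides the gap by a constant at each iteration. With projection cuts, it finds a violated cut $\Omega(\log m)$ iterations before any cut from a row of the optimal tableau is violated. An exact separation routine for split cuts would save only $O(\log\log n)$ further iterations.

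The proofs depend on the explicit density (5). They do not cover sparse data, inequality constraints or the later relaxations in a cutting plane algorithm, and we have not tried to optimize the condition $m\ge(\log n)^{30}$. We also have not shown that the bound for disjunctions on $t$ variables is tight when $t$ grows.
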